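\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Consistency Proof for a Quantized Order Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jing (2025) showed that a penalized least squares criterion recovers the orders
of a stochastic autoregressive system with exogenous input (ARX) from uniformly
quantized outputs. This note gives a short, self-contained proof of that theorem.
Overestimation and underestimation are both excluded by one inequality, obtained
by comparing the fitted parameter with the true one and completing a square. No
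bound on the parameter estimation error is needed. The argument also enlarges the
range of admissible penalties, whose lower end becomes quadratic instead of linear
in the quantization step. A worked example compares the two ranges.
\end{abstract}

\section{Introduction}

In identification from quantized data, each observation carries an error that need
not average out over time. \citet{Wang2003} studied identification with binary
sensors, and the monograph \citet{Wang2010} develops the subject for general
quantized observations. For uniform quantizers, \citet{Jing2021} bounded the least
squares error in deterministic autoregressive moving average systems, and
\citet{Jing2022} treated stochastic ARX systems. These works are concerned with
estimating parameters.

Estimating the orders from exact data is a classical problem, usually solved by
penalizing a measure of fit \citep{Akaike1969}. \citet{Hannan1979} obtained strong
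consistency for autoregressions from the law of the iterated logarithm.
\citet{Chen1987} and \citet{Guo1989} dealt with feedback systems, the latter
through the control systems information criterion (CIC). \citet{Rao1989} proved
strong consistency in multiple regression, and \citet{Potscher1989} did so for
nonstationary autoregressions and stochastic regressions. Recently,
\citet{Mendes2026} obtained consistency in probability for nested nonlinear
regressions with martingale difference errors and penalties of size $o(n)$, where
$n$ is the sample size.

\citet{Jing2025} joined the two subjects. Starting from CIC, that paper introduced
a criterion with a penalty of order $n$, large enough to dominate the quantization
error, and proved that the resulting order estimates are strongly consistent
(Theorems 3.1 and 3.2 there). Its proof is the only one known to us. It rests on
four lemmas, which bound the largest eigenvalue of the information matrix, a
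self-normalized noise sum, the parameter errors and the residual at the true
order. Two of them depend in turn on the least squares error bound of
\citet[Theorem 1]{Jing2022}.

Relative to \citet{Jing2025}, this note contributes the following.
\begin{itemize}
\item The four lemmas and the imported error bound are no longer needed. The
residual at the true order is bounded in one line by the minimizing property of
least squares. Every other residual is bounded below by an inequality valid for
all parameter vectors, so the estimates never have to be shown accurate, or even
bounded.
\item Probability enters once, through the strong law for martingale differences
with bounded variances, which is derived in Appendix~\ref{app}.
\item Consistency is obtained for a larger set of penalties
(Theorems~\ref{t1} and~\ref{t2}). Jing's two theorems follow with their original
constants (Corollaries~\ref{c1} and~\ref{c2}).
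\end{itemize}

The model, the estimators and the bound on the quantization noise are Jing's. The
tools are standard. Treating too large and too small orders separately is the
usual scheme in the order estimation literature above. Comparing a least squares
fit with the true parameter is the ``basic inequality'' of regression theory
\citep{vandeGeer2000}, and setting the quadratic term against the noise term is
also familiar there \citep[see, e.g.,][]{Liang2015}. Our point is that these
devices suffice for the quantized problem.

We write $x^\top$ for the transpose, $\|x\|$ for the Euclidean norm and
$\mathbb E$ for expectation. A statement holds \emph{eventually} if, almost surely
(a.s.), it holds for all sufficiently large $n$. Section~2 sets up the model,
Section~3 proves the theorems, Section~4 works out an example, and Section~5
concludes.

\section{Model}

The output $y_n$, the input $u_n$ and the noise $w_n$ are related by
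\begin{equation}\label{model}
A(z)y_{n+1}=B(z)u_n+w_{n+1},\qquad n\ge0,
\end{equation}
where $z$ is the backward shift and
\[
A(z)=1+a_1z+\dots+a_{p_0}z^{p_0},\qquad
B(z)=b_1+b_2z+\dots+b_{q_0}z^{q_0-1}.
\]
Neither the coefficients nor the orders $p_0\ge0$, $q_0\ge1$ are known. We put
$a_0=1$ and require $a_{p_0}b_{q_0}\ne0$. All signals vanish at negative times,
and $y_0$ is arbitrary. The $w_n$ are independent $N(0,1)$ variables. As usual in
an ARX model, $w_{n+1}$ is independent of the past
$\mathcal F_n=\sigma(y_i,u_i:i\le n)$. This convention is tacit in
\citet{Jing2025}, and Remark~\ref{causal} shows that it is needed there too.

The available data are the inputs and the rounded outputs
\[
s_n=\varepsilon\left\lfloor\frac{y_n}{\varepsilon}+\frac12\right\rfloor,
\qquad n\ge1,
\]
with quantization step $\varepsilon>0$. Since $|s_n-y_n|\le\varepsilon/2$,
\begin{equation}\label{eta}
|A(z)(s_{n+1}-y_{n+1})|\le
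\eta:=\frac{\varepsilon}{2}\bigl(1+|a_1|+\dots+|a_{p_0}|\bigr),
\qquad n\ge p_0 .
\end{equation}

\section{Order estimation of quantized ARX systems}

For candidate orders $(p,q)$, the regressor is
\[
\psi_i(p,q)=[s_i,\dots,s_{i-p+1},u_i,\dots,u_{i-q+1}]^\top,
\]
in which entries with time index at most $0$ are set to zero. The regularized
least squares estimate and its residual are
\begin{align}
\theta_n(p,q)&=\Bigl(I+\sum_{i=0}^{n-1}\psi_i(p,q)\psi_i^\top(p,q)\Bigr)^{-1}
\sum_{i=0}^{n-1}\psi_i(p,q)s_{i+1},\label{ls}\\
\sigma_n(p,q)&=\sum_{i=0}^{n-1}
\bigl(s_{i+1}-\theta_n^\top(p,q)\psi_i(p,q)\bigr)^2.\notag
\end{align}
Let $\lambda_{\min}^{(p,q)}(n)$ and $\lambda_{\max}^{(p,q)}(n)$ be the extreme
eigenvalues of $I+\sum_{i=0}^{n}\psi_i(p,q)\psi_i^\top(p,q)$.

\subsection{Assumptions}

The hypotheses, and their numbering, are those of \citet{Jing2025}.

\begin{assumption}\label{a1}
The inputs $u_i$ are independent and uniform on $[-\delta,\delta]$ for some
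$\delta>0$.
\end{assumption}
\begin{assumption}\label{a2}
The polynomial $A$ has no zero in the closed unit disc.
\end{assumption}
\begin{assumption}\label{a3}
The numbers $|a_1|,\dots,|a_{p_0}|,|b_1|,\dots,|b_{q_0}|$ are bounded by a
constant $c>0$ with $(1+p_0c)\varepsilon<1/2$.
\end{assumption}
\begin{assumption}\label{a4}
Positive integers $p^*\ge p_0$ and $q^*\ge q_0$ are known.
\end{assumption}
\begin{assumption}\label{a5}
For some $c_1>0$, eventually $\lambda_{\min}^{(p,q^*)}(n)\ge c_1(n+1)$ for
$0\le p\le p^*$.
\end{assumption}
\begin{assumption}\label{a6}
For some $c_2>0$, eventually $\lambda_{\min}^{(p^*,q)}(n)\ge c_2(n+1)$ for
$0\le q\le q^*$.
\end{assumption}

\begin{remark}
Assumption~\ref{a1} is used only through $|u_i|\le\delta$. Assumption~\ref{a3} is
used only in the corollaries, to compare our constants with Jing's.
\end{remark}

\subsection{The estimation of $p_0$}

We place all candidate models, $p\le p^*$ and $q\le q^*$, inside the largest one.
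Put $\psi_i=\psi_i(p^*,q^*)$ and
\[
\bar\theta=[-a_1,\dots,-a_{p^*},b_1,\dots,b_{q^*}]^\top,
\]
with $a_i=0$ for $i>p_0$ and $b_j=0$ for $j>q_0$. Let $X_n$ be the matrix with
rows $\psi_0^\top,\dots,\psi_{n-1}^\top$, let $S_n=[s_1,\dots,s_n]^\top$ and
$W_n=[w_1,\dots,w_n]^\top$, and define the quantization noise $Q_n$ by
\[
S_n=X_n\bar\theta+W_n+Q_n .
\]
By \eqref{model}, entry $i+1$ of $Q_n$ equals $A(z)(s_{i+1}-y_{i+1})$ as soon as
$i\ge\max(p_0,q_0)$. The finitely many earlier entries do not depend on $n$, so
\eqref{eta} gives
\begin{equation}\label{Q}
\limsup_{n\to\infty}\|Q_n\|/\sqrt n\le\eta .
\end{equation}
Let $\mu_n\ge0$ be the square root of the smallest eigenvalue of
$X_n^\top X_n/n$. Then
\begin{equation}\label{pe}
\|X_nh\|\ge\mu_n\sqrt n\,\|h\|\qquad\text{for all }h\in\mathbb R^{p^*+q^*}.
\end{equation}
Since $n\mu_n^2=\lambda_{\min}^{(p^*,q^*)}(n-1)-1$, we have a.s.\
$\liminf\mu_n\ge\sqrt{c_1}$ under Assumption~\ref{a5}, and
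$\liminf\mu_n\ge\sqrt{c_2}$ under Assumption~\ref{a6}.

Let $\Theta(p,q)\subseteq\mathbb R^{p^*+q^*}$ consist of the vectors supported on
the coordinates $1,\dots,p$ and $p^*+1,\dots,p^*+q$. Inserting zeros, we regard
$\theta_n(p,q)$ as an element of $\Theta(p,q)$, so that
$\sigma_n(p,q)=\|S_n-X_n\theta_n(p,q)\|^2$. Formula \eqref{ls} solves the normal
equations of the strictly convex function
\[
J_n(\theta)=\|S_n-X_n\theta\|^2+\|\theta\|^2
\]
on this subspace. Thus $\theta_n(p,q)$ minimizes $J_n$ over $\Theta(p,q)$.

The first lemma is the only probabilistic step.

\begin{lemma}\label{l1}
Under Assumptions~\ref{a1}, \ref{a2} and~\ref{a4}, $X_n^\top W_n/n\to0$ a.s.
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{app}.
\medskip

The second compares an arbitrary model with one that contains the true system.

\begin{lemma}\label{l2}
Let Assumptions~\ref{a1}, \ref{a2}, \ref{a4} and either \ref{a5} or \ref{a6} hold,
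and let $\rho>\eta$. Let $(p,q)$ and $(p',q')$ be candidate orders with
$p'\ge p_0$ and $q'\ge q_0$, and put
$r_n=\|X_n(\bar\theta-\theta_n(p,q))\|/\sqrt n$. Then eventually
\[
\frac{\sigma_n(p,q)-\sigma_n(p',q')}{n}
\ge(r_n-\rho)^2-\rho^2-\frac{\|\bar\theta\|^2}{n}.
\]
\end{lemma}

\begin{proof}
Write $e_n=W_n+Q_n$. Because $\bar\theta\in\Theta(p',q')$,
\begin{equation}\label{upper}
\sigma_n(p',q')\le J_n(\theta_n(p',q'))\le J_n(\bar\theta)
=\|e_n\|^2+\|\bar\theta\|^2 .
\end{equation}
For every vector $h$, the Cauchy--Schwarz inequality and \eqref{pe} give, once
$\mu_n>0$,
\[
|e_n^\top X_nh|\le\|Q_n\|\,\|X_nh\|+\|X_n^\top W_n\|\,\|h\|
\le\Bigl(\frac{\|Q_n\|}{\sqrt n}+\frac{\|X_n^\top W_n\|}{n\mu_n}\Bigr)
\sqrt n\,\|X_nh\| .
\]
The factor in parentheses does not involve $h$. By \eqref{Q}, Lemma~\ref{l1} and
$\liminf\mu_n>0$, it is eventually at most $\rho$. Taking
$h=\bar\theta-\theta_n(p,q)$, we obtain eventually
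\begin{equation}\label{lower}
\sigma_n(p,q)=\|e_n+X_nh\|^2\ge\|e_n\|^2+n(r_n^2-2\rho r_n).
\end{equation}
Subtract \eqref{upper} from \eqref{lower} and divide by $n$.
\end{proof}

Given a sequence of penalties $l_n$, Jing's criterion and estimate are
\[
L_n(p,q)=\sigma_n(p,q)+l_n\,(p+q),\qquad
\hat p_n\in\operatorname*{argmin}_{0\le p\le p^*}L_n(p,q^*),
\]
where ties may be broken in any way.

\begin{theorem}\label{t1}
Let Assumptions~\ref{a1}, \ref{a2}, \ref{a4} and~\ref{a5} hold, and put
$m_a=|a_{p_0}|\sqrt{c_1}$. Suppose that
\begin{equation}\label{winp}
\liminf_{n\to\infty}\frac{l_n}{n}>\eta^2
\qquad\text{and, if }p_0\ge1,\qquad
p_0\limsup_{n\to\infty}\frac{l_n}{n}<m_a^2-2m_a\eta .
\end{equation}
Then $\hat p_n\to p_0$ a.s.
\end{theorem}

\begin{proof}
Choose $\rho>\eta$ so close to $\eta$ that \eqref{winp} holds with $\rho$ in place
of $\eta$. Fix $p\ne p_0$. Lemma~\ref{l2}, applied to $(p,q^*)$ and $(p_0,q^*)$,
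shows that eventually
\begin{equation}\label{D}
D_n:=\frac{L_n(p,q^*)-L_n(p_0,q^*)}{n}
\ge(r_n-\rho)^2-\rho^2+(p-p_0)\frac{l_n}{n}-\frac{\|\bar\theta\|^2}{n}.
\end{equation}

If $p>p_0$, drop the term $(r_n-\rho)^2$ to get
$\liminf D_n\ge\liminf l_n/n-\rho^2>0$.

If $p<p_0$, coordinate $p_0$ of $\bar\theta-\theta_n(p,q^*)$ equals $-a_{p_0}$,
so \eqref{pe} gives $\liminf r_n\ge m_a$. Also $m_a>\rho$, since
$m_a^2-2m_a\rho>0$ by the choice of $\rho$. Hence
\[
\liminf D_n\ge m_a^2-2m_a\rho-p_0\limsup l_n/n>0 .
\]

So each of the finitely many $p\ne p_0$ eventually satisfies
$L_n(p,q^*)>L_n(p_0,q^*)$, and $\hat p_n=p_0$ eventually.
\end{proof}

Jing's statement involves two further constants, $c_3$ and $\gamma$, introduced in
Lemmas 3.1 and 3.3 of that paper as bounds for which, eventually,
\begin{equation}\label{constp}
\lambda_{\max}^{(p_0,q^*)}(n)\le c_3(n+1),\qquad
\|\bar\theta-\theta_n(p,q^*)\|\le\gamma\quad(0\le p\le p_0).
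\end{equation}
We prove the statement for every such pair, so those lemmas are not invoked. Write
$\kappa=(1+p^*c)\varepsilon$.

\begin{corollary}[Theorem 3.1 of \citealp{Jing2025}]\label{c1}
Let Assumptions~\ref{a1}--\ref{a5} hold, and let $c_3,\gamma$ satisfy
\eqref{constp}. If, for some $\alpha_1>0$ and $0<\alpha_2<1$,
\begin{equation}\label{jingp}
(5\kappa+\alpha_1)\,n\le l_n\le\frac{\alpha_2}{p^*}
\bigl[a_{p_0}^2c_1-2\gamma\sqrt{c_3\kappa}-3\kappa\bigr]n,
\end{equation}
then $\hat p_n\to p_0$ a.s.
\end{corollary}

\begin{proof}
Assumption~\ref{a3} gives $\eta\le(1+p_0c)\varepsilon/2<1$, hence
$\eta^2\le\eta\le\kappa$. The first condition in \eqref{winp} follows. Now let
$p_0\ge1$. Comparing \eqref{constp} with Assumption~\ref{a5} gives $c_3\ge c_1$.
Looking at coordinate $p_0$ in \eqref{constp} with $p=0$ gives
$\gamma\ge|a_{p_0}|$. Therefore $\gamma\sqrt{c_3\kappa}\ge m_a\eta$. The bracket in
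\eqref{jingp} is positive because $l_n>0$, and $p_0\alpha_2/p^*<1$, so
$p_0l_n/n\le m_a^2-2m_a\eta-3\kappa$. This yields the second condition in
\eqref{winp}.
\end{proof}

\subsection{The estimation of $q_0$}

For the input order, with penalties $v_n$, the criterion and estimate are
\[
V_n(p,q)=\sigma_n(p,q)+v_n\,(p+q),\qquad
\hat q_n\in\operatorname*{argmin}_{0\le q\le q^*}V_n(p^*,q).
\]

\begin{theorem}\label{t2}
Let Assumptions~\ref{a1}, \ref{a2}, \ref{a4} and~\ref{a6} hold, and put
$m_b=|b_{q_0}|\sqrt{c_2}$. Suppose that
\begin{equation}\label{winq}
\liminf_{n\to\infty}\frac{v_n}{n}>\eta^2
\qquad\text{and}\qquad
q_0\limsup_{n\to\infty}\frac{v_n}{n}<m_b^2-2m_b\eta .
\end{equation}
Then $\hat q_n\to q_0$ a.s.
\end{theorem}

\begin{proof}
Choose $\rho>\eta$ such that \eqref{winq} holds with $\rho$ in place of $\eta$; in
particular $m_b>\rho$. Fix $q\ne q_0$ and put
$D_n=(V_n(p^*,q)-V_n(p^*,q_0))/n$. Lemma~\ref{l2}, applied to $(p^*,q)$ and
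$(p^*,q_0)$, gives the lower bound in \eqref{D} with $(q-q_0)v_n$ in place of
$(p-p_0)l_n$. If $q>q_0$, then $\liminf D_n\ge\liminf v_n/n-\rho^2>0$. If $q<q_0$,
coordinate $p^*+q_0$ of $\bar\theta-\theta_n(p^*,q)$ equals $b_{q_0}$. Then
$\liminf r_n\ge m_b$ by \eqref{pe}, and
$\liminf D_n\ge m_b^2-2m_b\rho-q_0\limsup v_n/n>0$. Hence $\hat q_n=q_0$
eventually.
\end{proof}

\begin{corollary}[Theorem 3.2 of \citealp{Jing2025}]\label{c2}
Let Assumptions~\ref{a1}--\ref{a4} and~\ref{a6} hold. Let $c_4,\gamma'$ be
constants such that, eventually, $\lambda_{\max}^{(p^*,q_0)}(n)\le c_4(n+1)$ and
$\|\bar\theta-\theta_n(p^*,q)\|\le\gamma'$ for $0\le q\le q_0$. If, for some
$\beta_1>0$ and $0<\beta_2<1$,
\begin{equation}\label{jingq}
(5\kappa+\beta_1)\,n\le v_n\le\frac{\beta_2}{q^*}
\bigl[b_{q_0}^2c_2-2\gamma'\sqrt{c_4\kappa}-3\kappa\bigr]n,
\end{equation}
then $\hat q_n\to q_0$ a.s.
\end{corollary}

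\begin{proof}
Again $\eta^2\le\kappa$. Assumption~\ref{a6} gives $c_4\ge c_2$, and the case $q=0$
gives $\gamma'\ge|b_{q_0}|$. So \eqref{jingq} implies $v_n/n\ge\eta^2+\beta_1$ and
$q_0v_n/n\le m_b^2-2m_b\eta-3\kappa$, and \eqref{winq} holds.
\end{proof}

\begin{remark}
For $p_0\ge1$, a penalty satisfying \eqref{winp} exists exactly when
$m_a>(1+\sqrt{1+p_0})\,\eta$. Likewise, \eqref{winq} can be met exactly when
$m_b>(1+\sqrt{1+q_0})\,\eta$. The threshold $\eta^2$ is of order $\varepsilon^2$,
whereas $5\kappa$ is of order $\varepsilon$.
\end{remark}

\begin{remark}\label{causal}
Corollary~\ref{c1} would be false if the input could anticipate the noise. Take
$y_{n+1}=u_n+w_{n+1}$, $p^*=q^*=c=1$ and $u_n=2\Phi(w_{n+2})-1$, where $\Phi$ is
the standard normal distribution function. The inputs are independent and uniform
on $[-1,1]$. For $n\ge1$ the variables $y_n$ and $u_n$ are centered and
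independent, with variances $4/3$ and $1/3$, while
$\mathbb E\,y_ny_{n+1}=1/\sqrt\pi$. By the ergodic theorem the sample second
moments of the quantized data converge, and their limits tend to the unquantized
moments as $\varepsilon\to0$. Thus, for small $\varepsilon$,
Assumptions~\ref{a1}--\ref{a5} and \eqref{constp} hold with constants independent
of $\varepsilon$, and \eqref{jingp} admits $l_n=6\kappa n$. However,
$\lim_n(\sigma_n(0,1)-\sigma_n(1,1))/n$ tends to $3/(4\pi)$ as $\varepsilon\to0$.
For small $\varepsilon$ it exceeds $6\kappa$, and then $\hat p_n\to1\ne p_0$.
\end{remark}

\section{Numerical example}

The two sets of conditions can be compared by hand for the system
\[
y_{n+1}=\tfrac12y_n+u_n+w_{n+1},\qquad p_0=q_0=1 .
\]
Let the inputs be independent, uniform on $[-\sqrt3,\sqrt3]$ and independent of
the noise. Take $p^*=q^*=2$ and $\varepsilon=0.1$, so that $\eta=0.075$.

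The output differs from the stationary solution by a geometrically decaying term.
By the ergodic theorem, the vectors $\varphi_i=[y_i,y_{i-1},u_i,u_{i-1}]^\top$
therefore satisfy
\[
\frac1n\sum_{i=0}^{n-1}\varphi_i\varphi_i^\top\longrightarrow
R=\begin{bmatrix}8/3&4/3&0&1\\4/3&8/3&0&0\\0&0&1&0\\1&0&0&1\end{bmatrix}
\quad\text{a.s.}
\]
The matrix $R-I/3$ is positive definite: its lower right $3\times3$ block is
diagonal with positive entries, and the Schur complement of that block is
$\frac73-\frac{16}{21}-\frac32=\frac1{14}$. Since
$\|\psi_i-\varphi_i\|\le\varepsilon/\sqrt2$ for $i\ge2$, the triangle inequality
gives
\[
\liminf\mu_n\ge\frac1{\sqrt3}-\frac{0.1}{\sqrt2}>\frac12\quad\text{a.s.}
\]
Passing to a principal submatrix cannot decrease the smallest eigenvalue, so
Assumptions~\ref{a5} and~\ref{a6} hold with $c_1=c_2=1/4$. Then $m_a=1/4$ and
$m_b=1/2$. By Theorems~\ref{t1} and~\ref{t2}, the penalties $l_n=\ell n$ and
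$v_n=vn$ give consistent estimates whenever
\[
0.005625<\ell<0.025,\qquad 0.005625<v<0.175 .
\]

Conditions \eqref{jingp} and \eqref{jingq} admit no penalty here, however their
constants are chosen. Indeed, $c\ge1$ forces both lower bounds above $1.5n$, while
$c_1,c_2\le\mathbb E u_i^2=1$ forces both upper bounds below $n/2$.

\section{Conclusion}

The consistency of Jing's quantized order estimator follows from a martingale
strong law, the minimizing property of least squares and the Cauchy--Schwarz
inequality. This route removes $c_3$, $c_4$, $\gamma$ and $\gamma'$ from the
conditions on the penalties and widens their range. As in \citet{Jing2025}, the
upper limits still involve the unknown coefficients $a_{p_0}$ and $b_{q_0}$.
Choosing the penalties from the data alone is not addressed here.

\appendix
\section{Proof of Lemma \ref{l1}}\label{app}

We use two textbook facts \citep[Chapter 12]{Williams1991}. First, a martingale
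bounded in $L^2$ converges a.s. Second, if $\sum_{i\ge1}x_i/i$ converges, then
$n^{-1}\sum_{i=1}^nx_i\to0$ (Kronecker's lemma).

Conditioning on $\{|y_0|\le K\}\in\mathcal F_0$ and letting $K\to\infty$, we may
assume that $y_0$ is bounded. By Assumption~\ref{a2},
$1/A(z)=\sum_{k\ge0}g_kz^k$ with $\sum_k|g_k|<\infty$. By \eqref{model},
$y_n=\sum_{k=0}^ng_kf_{n-k}$, where $f_0=y_0$ and $f_i=B(z)u_{i-1}+w_i$ for
$i\ge1$. The $f_i$ are bounded in $L^2$, and by the triangle inequality so are the
$y_n$. Since $|s_i-y_i|\le\varepsilon/2$ and $|u_i|\le\delta$, it follows that
$C:=\sup_i\mathbb E\|\psi_i\|^2<\infty$.

The vector $\psi_{i-1}$ is $\mathcal F_{i-1}$-measurable. Hence
$M_n=\sum_{i=1}^n\psi_{i-1}w_i/i$ is a martingale with
$\mathbb E\|M_n\|^2\le C\sum_{i\ge1}i^{-2}$, and so it converges a.s. Kronecker's
lemma, applied to each coordinate, gives
$X_n^\top W_n/n=n^{-1}\sum_{i=1}^n\psi_{i-1}w_i\to0$ a.s. \qed

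\end{document}
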